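\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cI}{\mathcal I}

\title{On the Best Accuracy of Output Feedback Sliding Mode Control of Linear Sampled-Data Systems with Bounded Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a known linear multi-input multi-output system can be kept on a sliding surface using noise-free output samples and a zero-order hold with a small period $T$. The disturbance is matched, and it is bounded together with its first $r\ge1$ derivatives. For every stabilizable and strongly detectable system, a linear controller with $O(1)$ control effort is constructed. It gives an $O(T^\mu)$ boundary layer at the sampling instants and an $O(T^{\min\{\mu,2\}})$ ultimate bound on the state at all times. The exponent $\mu$ is computed explicitly from relative degrees and essential orders, and no deterministic causal controller improves either order. We have $\mu=r+1$ exactly when some combination of the outputs has a vector relative degree. Otherwise $\mu$ is smaller and can be fractional. Without strong detectability, the worst-case error does not tend to zero with $T$. Two examples illustrate the results.
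\end{abstract}

\section{INTRODUCTION}

A digital controller reads the plant only at the sampling instants and holds its input in between. It therefore cannot reproduce the exact rejection of matched disturbances that sliding mode control offers in continuous time \citep{edwards1998}. The state stays in a boundary layer around the sliding surface instead. It is natural to ask how thin this layer can be for a sampling period $T$, and how much control effort a thin layer requires.

With state feedback, \citet{su2000} obtained an $O(T^2)$ layer from a delayed estimate of the disturbance. \citet{abidi2007} used an integral sliding surface to avoid large inputs and to bound the state by $O(T^2)$; see \citet{xu2008} for an output version. Higher differences of a smooth disturbance give layers of higher order \citep{ma2020}.

For output feedback of minimum phase multi-input multi-output systems of relative degree one, \citet{nguyen2010,nguyen2016} obtained layers of order $T^2$ and $T^3$, with transient inputs of order $1/T$. \citet{nguyen2019}, whose work is our starting point, reduced the input to $O(1)$ at the price of one order of accuracy. For disturbances with $r=1$ or $r=2$ bounded derivatives, their layer is $O(T^r)$ and their state bound is $O(T)$. They left higher relative degree for future work.

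For systems with a vector relative degree, homogeneous sliding mode controllers give accuracies that are integer powers of $T$ \citep{levant2015}. \citet{seeber2025} attained the best worst-case accuracy for a single integrator with a Lipschitz disturbance. \citet{zapf2026} attained the best orders for a double integrator whose state is measured. In continuous time, state reconstruction under unknown inputs needs no vector relative degree: strong detectability suffices if the output may be differentiated \citep{hautus1983}. Sliding mode observers for unknown inputs are given by \citet{fridman2007} and \citet{niederwieser2021}. We know of no earlier result that gives the best sampled-data accuracy for all strongly detectable systems.

We consider a known linear system, exact output samples, a small $T$, and a bounded matched disturbance with $r\ge1$ bounded derivatives. Our contributions are the following.
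\begin{itemize}
\item[i)] For every stabilizable and strongly detectable system we construct a linear controller with $O(1)$ effort, an $O(T^\mu)$ layer at the sampling instants, and an $O(T^{\min\{\mu,2\}})$ ultimate state bound (Theorem \ref{th:upper}). The exponent $\mu$ is given in (\ref{mu}). Under the assumptions of \citet{nguyen2019} it equals $r+1$, so each of their accuracy bounds improves by one order.
\item[ii)] We prove that both orders are optimal for each such system among all deterministic causal controllers, and that strong detectability is necessary (Theorem \ref{th:lower}). If no combination of the outputs has a vector relative degree, aliasing forces $\mu<r+1$. There is a four-state system with $r=1$ and $\mu=4/3$.
\item[iii)] We show that $O(1)$ effort does not even cost a constant factor in the layer, measured in the maximum norm. A linear controller with growing memory and $O(1)$ effort attains the minimax layer exactly if $\mu\ge1$, and within a factor $1+o(1)$ otherwise (Theorem \ref{th:exact}).
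\end{itemize}

We write $f[k]=f(kT)$ and $\jmath=\sqrt{-1}$, and $|\cdot|$ denotes the maximum norm or the induced matrix norm. The degree of a rational function is the degree of its numerator minus that of its denominator. The degree of a rational matrix is the largest degree of its entries. A rational matrix is stable if it has no finite pole in $\operatorname{Re}\lambda\ge0$; it need not be proper. The positive constants $K$ and $c$ may change from line to line. They depend on the system, on $r$ and on fixed design choices, but never on $T$, on time, on the initial state or on the disturbance. Throughout, $T\le T_0$, where $T_0<1$ is a sufficiently small constant of the same kind.

Section 2 states the problem and defines $\mu$. Section 3 develops the controller and proves its optimality. Section 4 contains examples, and Section 5 concludes.

\section{PROBLEM FORMULATION}

The plant and the switching function are
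\begin{equation}\label{sys}
\dot x(t)=Ax(t)+B(u(t)+f(t)),\qquad y(t)=Cx(t),\qquad s(t)=Sx(t),
\end{equation}
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $u,f,s\in\mathbb R^m$ and $m<n$. The input is held, $u(t)=u[k]$ on $[kT,(k+1)T)$, and only the samples $y[k]$ are measured.

\begin{assumption}\label{as1}
For a given integer $r\ge1$, the derivative $f^{(r-1)}$ exists and is Lipschitz, and
$\|f\|_r=\max_{0\le j\le r}\operatorname*{ess\,sup}_{t\ge0}|f^{(j)}(t)|$ is finite.
\end{assumption}

\begin{assumption}\label{as2}
The matrix $SB$ is invertible and the sliding motion on $s=0$ is asymptotically stable.
\end{assumption}

\begin{assumption}\label{as3}
The system is strongly detectable, that is,
\[
P(\lambda)=\begin{bmatrix}\lambda I_n-A&-B\\ C&0\end{bmatrix}
\]
has rank $n+m$ whenever $\operatorname{Re}\lambda\ge0$.
\end{assumption}

Let $M\in\mathbb R^{(n-m)\times n}$ have full rank with $MB=0$, and put $\xi=Mx$. Assumption \ref{as2} says that $(\xi,s)$ are coordinates in which
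\begin{equation}\label{normal}
\dot\xi=A_c\xi+A_ss,\qquad A_c\ \text{Hurwitz}.
\end{equation}
It follows that, for complex vectors $x$ and $v$,
\begin{equation}\label{nozero}
\operatorname{Re}\lambda\ge0,\quad(\lambda I_n-A)x=Bv,\quad Sx=0\qquad\Longrightarrow\qquad x=0,\quad v=0,
\end{equation}
because the conditions on the left give $\lambda Mx=A_cMx$.

\begin{remark}
\citet{nguyen2019} impose Assumption \ref{as2} with $S=HC$. This requires $\operatorname{rank}CB=m$, and it implies Assumption \ref{as3} by (\ref{nozero}). Here $s$ need not be a function of $y$. A matrix $S$ satisfying Assumption \ref{as2} exists whenever $(A,B)$ is stabilizable and $B$ has rank $m$, by the usual regular form design \citep{edwards1998}. The rank condition on $B$ follows from Assumption \ref{as3}.
\end{remark}

With $\Phi=e^{AT}$ and $\Gamma=\int_0^Te^{A\tau}d\tau\,B$, the samples satisfy
\begin{equation}\label{sampled}
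x[k+1]=\Phi x[k]+\Gamma(u[k]+f[k])+d'[k],\qquad |d'[k]|\le KT^2\|f\|_r .
\end{equation}
Since $S\Gamma=T(SB+O(T))$, we have $|(S\Gamma)^{-1}|\le K/T$.

We now define the exponent. Let $G(\lambda)=C(\lambda I_n-A)^{-1}B$, and let $C_i$ and $G_i$ be the rows of $C$ and $G$. The relative degree $\rho_i$ of $y_i$ is the least $j\ge1$ with $C_iA^{j-1}B\ne0$. Either $\rho_i\le n$, and we put $b_i=C_iA^{\rho_i-1}B$, or $G_i=0$, and we put $\rho_i=\infty$ and $T^{\infty}=0$. We choose the output coordinates so that
\begin{equation}\label{reduced}
\text{for each finite $j$, the rows $b_i$ with $\rho_i=j$ are linearly independent.}
\end{equation}
This is always possible. If a nontrivial combination of these rows vanishes, replace one of the outputs involved by the same combination of outputs. Its relative degree increases, so the procedure terminates.

Call a set $\cI$ of $m$ output indices \emph{admissible} if the square matrix $G_\cI$ formed by these rows is invertible as a rational matrix. Admissible sets exist under Assumption \ref{as3}, since $G$ then has normal rank $m$. For $i\in\cI$, let $n_i(\cI)$ be the degree of the column of $G_\cI^{-1}$ that multiplies $y_i$. It is the highest derivative of $y_i$ needed to invert $G_\cI$, known in decoupling theory as the essential order \citep{commault1986}. The product of $G_i$ with this column is $1$, so $n_i(\cI)\ge\rho_i$. Define
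\begin{equation}\label{mu}
\theta=\max_{\cI\ \mathrm{admissible}}\ \min_{i\in\cI}\ \frac{r+\rho_i}{r+n_i(\cI)}\in(0,1],\qquad \mu=(r+1)\theta,\qquad \omega=T^{-\theta}.
\end{equation}

\begin{lemma}\label{l:theta}
Under Assumption \ref{as3}, $\theta=1$ if and only if $Hy$ has a vector relative degree for some $H\in\mathbb R^{m\times p}$. This means that the first nonzero Markov parameters of the $m$ components of $Hy$ form an invertible matrix. In particular, $\mu=r+1$ if $\operatorname{rank}CB=m$.
\end{lemma}

\begin{proof}
The matrix $\operatorname{diag}(\lambda^{\rho_i})G_\cI$ is proper, and its value at infinity has the rows $b_i$, $i\in\cI$. Its inverse is proper exactly when $n_i(\cI)=\rho_i$ for all $i\in\cI$. Hence $\theta=1$ if and only if $m$ of the rows $b_i$ are independent. If they are, let $H$ select these outputs. Conversely, by (\ref{reduced}), the first nonzero Markov parameter of any combination of outputs is a combination of the $b_i$. A vector relative degree therefore forces the $b_i$ to span $\mathbb R^m$.
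\end{proof}

The next lemma describes the effect of sampling. The output can be reconstructed between samples, with an error that is smaller in the channels of higher relative degree. Put $N=n+r$.

\begin{lemma}\label{l:hold}
Under Assumption \ref{as1} there is a signal $\tilde y(t)$, $t\ge NT$, with the following properties. For $0\le\tau<T$, the value $\tilde y(kT+\tau)$ is a linear function of $y[k-j]$ and $u[k-j]$, $0\le j<N$, with coefficients that do not depend on $k$, $x(0)$ or $f$. The error $\nu=\tilde y-y$ does not depend on $u$ or $x(0)$, and
\begin{equation}\label{nu}
|\nu_i(t)|\le KT^{r+\rho_i}\|f\|_r,\qquad i=1,\dots,p .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(\lambda)=\lambda^r\det(\lambda I_n-A)$. We claim that there are coefficients $a_j(\tau)$, bounded uniformly in $T$ and in $\tau\in[0,T]$, such that every solution of $\chi(d/dt)g=0$ satisfies
\begin{equation}\label{extrap}
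g(t+\tau)=\sum_{j=0}^{N-1}a_j(\tau)g(t-jT).
\end{equation}
By shift invariance it suffices to consider $t=0$. Rescale time by $T$. The characteristic polynomial becomes $T^N\chi(\lambda/T)$, which tends to $\lambda^N$ as $T\to0$. The fundamental solutions therefore tend to $t^l/l!$, $0\le l<N$, uniformly on $[-N,1]$. Their matrix of values at $0,-1,\dots,1-N$ tends to a Vandermonde matrix with rescaled columns. Its inverse is thus bounded for small $T$, which proves the claim.

Fix $k\ge N$ and put $t_-=(k-N+1)T$. Let $x^u$ and $x^f$ be the responses of (\ref{sys}) to $u$ alone and to $f$ alone, started from zero at $t_-$. Define
\[
\tilde y(kT+\tau)=Cx^u(kT+\tau)+\sum_{j=0}^{N-1}a_j(\tau)\big(y[k-j]-Cx^u[k-j]\big).
\]
We have $y-Cx^u=Ce^{A(t-t_-)}x(t_-)+Cx^f$, and the first term on the right satisfies (\ref{extrap}). Therefore
\[
\nu(kT+\tau)=\sum_{j=0}^{N-1}a_j(\tau)Cx^f[k-j]-Cx^f(kT+\tau).
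\]
If $f$ is a polynomial of degree less than $r$, then $\chi(d/dt)x^f=0$ and this expression vanishes. So we may replace $f$ by its Taylor remainder at $t_-$, which is at most $(NT)^r\|f\|_r$ on $[t_-,t_-+NT]$. Since $|C_ie^{At}B|\le KT^{\rho_i-1}$ for $0\le t\le NT$, integration gives (\ref{nu}).
\end{proof}

By a \emph{controller} we mean any sequence of maps $(y[0],\dots,y[k])\mapsto u[k]$. It may be nonlinear, and it may depend on $T$ and on the system. Put $\kappa=|x(0)|+\|f\|_r$, and define the worst-case boundary layer and the worst-case ultimate state bound of a controller by
\begin{equation}\label{E}
E_s=\limsup_{k\to\infty}\ \sup_{\kappa\le1}|s[k]|,\qquad
E_x=\limsup_{t\to\infty}\ \sup_{\kappa\le1}|x(t)| .
\end{equation}
The control effort is $O(1)$ if $|u[k]|\le K\kappa$ for all $k$, $x(0)$ and $f$. Our objective is to find the smallest possible orders of $E_s$ and $E_x$, and to attain both with $O(1)$ effort.

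\section{MAIN RESULTS}

\citet{nguyen2019} impose the reaching law $s[k+1]=\alpha s[k]$, with $1-\alpha$ of order $T$, on the measured switching function. The prediction errors then accumulate with gain $1/(1-\alpha)$, and one order is lost. We impose the same law on an estimate of $s$ whose error is independent of the input. Integral sliding modes \citep{abidi2007} and the modified sliding variables of \citet{seeber2025} and \citet{zapf2026} separate the reaching motion from the prediction error in a similar way. The main task is to find an estimate of the best order.

\subsection{Development of the Estimator}\label{s:est}

In this subsection Assumptions \ref{as1}--\ref{as3} hold. Fix a set $\cI$ attaining the maximum in (\ref{mu}), and write $n_i=n_i(\cI)$. The inverse of $G_\cI$ may be unstable. The remaining outputs can be used to remove its unstable poles without raising its degrees.

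\begin{lemma}\label{l:inverse}
There are stable real rational matrices $U$ and $V$ such that
\begin{equation}\label{UV}
U(\lambda)(\lambda I_n-A)+V(\lambda)C=I_n,\qquad U(\lambda)B=0 .
\end{equation}
Column $i$ of $V$ has degree at most $n_i-1$ if $i\in\cI$, and at most $0$ otherwise.
\end{lemma}

\begin{proof}
By Assumption \ref{as3}, the diagonal entries of the Smith form of $P$ have no zeros in $\operatorname{Re}\lambda\ge0$. Hence $P$ has a stable left inverse $W_0$. A second left inverse $W_1$ is obtained by deleting from $P$ the output rows outside $\cI$, inverting, and inserting zero columns for the deleted rows. In the first $n$ rows of $W_1$, the output columns in $\cI$ form $(\lambda I_n-A)^{-1}BG_\cI^{-1}$ and the other output columns vanish. These columns have the required degrees.

Let $d_1$ be a common denominator of $W_1$. For an integer $j$, divide to obtain $(\lambda+1)^j=d_1d_2+d_3$ with $\deg d_3<\deg d_1$, and put $h=d_1d_2/(\lambda+1)^j$. Then
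\[
W=hW_1+(1-h)W_0
\]
is a stable left inverse of $P$. For large $j$, the difference $W-W_1=d_3(W_0-W_1)/(\lambda+1)^j$ is strictly proper. Take $[U\ \ V]$ to be the first $n$ rows of $W$.
\end{proof}

Assumption \ref{as3} implies that $(A,C)$ is detectable. Choose $L$ with $A-LC$ Hurwitz, and put $F(\lambda)=(\lambda I_n-A+LC)^{-1}$. Choose an integer $q\ge\max\{r+1,\deg U+2,\deg V+2\}$, and define the low-pass filter
\[
\psi(\lambda)=\frac{1}{(1+\lambda)^{2q-1}}\sum_{j=0}^{q-1}\binom{2q-1}{j}\lambda^j,\qquad \psi_\omega(\lambda)=\psi(\lambda/\omega).
\]
Then $\psi$ has degree $-q$, and $1-\psi$ has a zero of order $q$ at the origin. For $t\ge NT$ the estimator is
\begin{equation}\label{est}
\dot z=Az+Bu+L(\tilde y-Cz),\qquad \hat x=(1-\psi_\omega)z+(\psi_\omega V)\tilde y .
\end{equation}
Here transfer functions act as causal filters, and all states start from zero at time $NT$. The filter $\psi_\omega V$ is strictly proper. The estimator uses the inverse system below the frequency $\omega$ and a Luenberger observer above it. Correcting a Luenberger observer with output derivatives is a known idea, used for example by \citet{fridman2007}.

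Fix a reaching rate $\beta>0$. Fix $0<\eta\le\min\{\beta,1/4\}$ such that the eigenvalues of $A_c$ and the poles of $F$, $U$ and $V$ have real parts less than $-3\eta$. Let $k_0$ be the least integer with
\[
k_0T\ge NT+4q\,\omega^{-1}\ln\omega .
\]
Then $k_0T=O(T^\theta\ln(1/T))$, so we may assume $k_0T\le1$.

\begin{lemma}\label{l:error}
Let $u$ be any held input that vanishes on $[0,NT)$. The error $e=x-\hat x$ does not depend on $u$. It is locally Lipschitz, and for $t\ge k_0T$ (almost everywhere in the case of $\dot e$),
\begin{equation}\label{ebound}
|e(t)|\le K\big(\kappa e^{-\eta t}+T^{\mu}\|f\|_r\big),\qquad
|\dot e(t)|\le K\big(\kappa e^{-\eta t}+T^{r\theta}\|f\|_r\big).
\end{equation}
\end{lemma}

\begin{proof}
We begin with two filter estimates. The functions $\lambda^j\psi$ for $0\le j<q$ and $\lambda^{-j}(1-\psi)$ for $1\le j\le q$ are strictly proper, and their only pole is $-1$. Their impulse responses are thus at most $Ke^{-t/2}$. Scaling by $\omega\ge1$ gives the following.
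\begin{itemize}
\item[(a)] For $1\le j\le q$, the impulse response of $\lambda^{-j}(1-\psi_\omega)$ is at most $K\omega^{1-j}e^{-\omega t/2}$. Its $L^1$ norm is at most $K\omega^{-j}$.
\item[(b)] Let $Y$ be a fixed stable rational matrix with $\deg Y\le\min\{j,q-1\}$, where $j\ge0$. The impulse response of $\psi_\omega Y$ is at most $K(\omega^{j+1}e^{-\omega t/2}+e^{-\eta t})$, provided the poles of $Y$ have real parts less than $-\eta$. Its $L^1$ norm is then at most $K\omega^j$.
\end{itemize}
To see (b), split $Y$ into a polynomial and a strictly proper part. The polynomial gives the first term. The strictly proper part gives at most $K\int_0^t\omega e^{-\omega\tau/2}e^{-\eta(t-\tau)}d\tau\le4Ke^{-\eta t}$.

Now move the time origin to $NT$ and extend all signals by zero to negative times. Let $x_0$ be the state at the new origin, so that $|x_0|\le K\kappa$. With $\delta$ the unit impulse, the plant equation reads $(\lambda I_n-A)x=B(u+f)+x_0\delta$ in the sense of distributions. By (\ref{UV}) and (\ref{est}),
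\[
x-V\tilde y=Ux_0\delta-V\nu,\qquad x-z=F(x_0\delta+Bf-L\nu).
\]
Since $e=(1-\psi_\omega)(x-z)+\psi_\omega(x-V\tilde y)$, we obtain $e=e_1+e_2+e_3+e_4$, where
\begin{align*}
e_1&=F(x_0\delta-L\nu),& e_2&=\psi_\omega(U-F)x_0\delta,\\
e_3&=-\psi_\omega(V-FL)\nu,& e_4&=(1-\psi_\omega)FBf .
\end{align*}
None of these terms depends on $u$. We bound their derivatives of order $l\in\{0,1\}$ for $t>0$. By (\ref{mu}),
\begin{equation}\label{balance}
T^{r+1}\le\omega^{-r-1},\qquad T^{r+\rho_i}=\omega^{-(r+\rho_i)/\theta}\le\omega^{-r-n_i}\quad(i\in\cI).
\end{equation}

The first term solves $\dot e_1=(A-LC)e_1-L\nu$ with $e_1(0)=x_0$. By (\ref{nu}) and (\ref{balance}),
\[
|e_1^{(l)}(t)|\le K\big(\kappa e^{-\eta t}+\omega^{-r-1}\|f\|_r\big).
\]

For the second term, (b) gives $|e_2^{(l)}(t)|\le K\kappa(\omega^qe^{-\omega t/2}+e^{-\eta t})$. If $t\ge4q\omega^{-1}\ln\omega$, then $\omega^qe^{-\omega t/2}\le e^{-\omega t/4}\le e^{-\eta t}$.

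For the third term, apply (b) to each column of $\lambda^l(V-FL)$. A column $i\in\cI$ contributes at most $K\omega^{n_i-1+l}T^{r+\rho_i}\|f\|_r$. Any other column contributes at most $K\omega^lT^{r+1}\|f\|_r$. By (\ref{balance}), $|e_3^{(l)}(t)|\le K\omega^{l-r-1}\|f\|_r$.

For the fourth term, Taylor's formula reads $f=\lambda^{-r}f^{(r)}+\sum_{j<r}\lambda^{-j-1}f^{(j)}(0)\delta$, where $f^{(r)}$ is the ordinary derivative on $t>0$. Hence
\[
e_4^{(l)}=(\lambda FB)\Big[\frac{1-\psi_\omega}{\lambda^{r+1-l}}f^{(r)}+\sum_{j=0}^{r-1}\frac{1-\psi_\omega}{\lambda^{j+2-l}}f^{(j)}(0)\delta\Big].
\]
All exponents in the denominators lie between $1$ and $q$. By (a), the bracket is at most $K(\omega^{l-r-1}+e^{-t/2})\|f\|_r$. Since $\lambda FB$ is proper and stable, $|e_4^{(l)}(t)|\le K(\omega^{l-r-1}+e^{-\eta t})\|f\|_r$.

Finally, $\omega^{-r-1}=T^\mu$ and $\omega^{-r}=T^{r\theta}$. Adding the four bounds and restoring the time origin proves the lemma.
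\end{proof}

\subsection{Development of the Control Law}

Let $\hat x^0[k+1]$ be the value that (\ref{est}) would produce if $u[k]$ were zero. By Lemma \ref{l:hold}, it can be computed at time $kT$. Since $e$ does not depend on $u[k]$, equation (\ref{sampled}) gives
\begin{equation}\label{pred}
\hat x[k+1]=\hat x^0[k+1]+\Gamma u[k].
\end{equation}
Put $\hat s=S\hat x$ and $\alpha=e^{-\beta T}$. Solving $\hat s[k+1]=\alpha\hat s[k]$ for $k\ge k_0$ yields the control law
\begin{equation}\label{law}
u[k]=\begin{cases}0,&k<k_0,\\
(S\Gamma)^{-1}\big(\alpha\hat s[k]-S\hat x^0[k+1]\big),&k\ge k_0.\end{cases}
\end{equation}
The filters in (\ref{est}) can be integrated exactly over one period. From step $k_0$ on, (\ref{law}) is therefore a linear time-invariant recursion whose order does not depend on $T$. It uses no bound on $f$ or on $x(0)$.

The following lemma turns bounds on the samples of $s$ into bounds on the state and the input.

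\begin{lemma}\label{l:state}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $u[k]=0$ for $k<k_0$. Suppose that, for some $a\ge\kappa$, $b\ge\|f\|_r$, $b'\ge0$ and all $k\ge k_0$,
\[
|s[k]|\le ae^{-\eta kT}+bT^\mu,\qquad |s[k+1]-s[k]|\le T\big(ae^{-\eta kT}+b'\big).
\]
Then, for all $t\ge0$ and $k\ge0$,
\begin{align*}
|x(t)|&\le K\big(ae^{-\eta t}+bT^{\min\{\mu,2\}}\big),\\
|u[k]+f[k]|&\le K\big(ae^{-\eta kT}+b'+bT^{\min\{\mu,1\}}\big).
\end{align*}
\end{lemma}

\begin{proof}
On $[0,k_0T)\subset[0,1]$ we have $u=0$ and $|x|\le K\kappa$, so both bounds hold there. Let $k\ge k_0$. Multiplying (\ref{sampled}) by $S$ gives
\begin{equation}\label{uf}
|u[k]+f[k]|\le K\big(T^{-1}|s[k+1]-s[k]|+|x[k]|+T\|f\|_r\big).
\end{equation}
On $(kT,(k+1)T)$ we have $\ddot x=A\dot x+B\dot f$, and $\dot x$ starts from $Ax[k]+B(u[k]+f[k])$. Hence $|\ddot s|\le K(|x[k]|+|u[k]+f[k]|+\|f\|_r)$. The function $s$ differs from its linear interpolant by at most $(T^2/8)\operatorname{ess\,sup}|\ddot s|$. With (\ref{uf}), this gives
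\begin{equation}\label{inter}
\max_{[kT,(k+1)T]}|s|\le K\big(|s[k]|+|s[k+1]|+T^2|\xi[k]|+T^2\|f\|_r\big).
\end{equation}
In the norm $|\xi|_*=\sup_{t\ge0}e^{3\eta t}|e^{A_ct}\xi|$, the matrix $e^{A_cT}$ contracts by the factor $e^{-3\eta T}$. From (\ref{normal}) and (\ref{inter}),
\[
|\xi[k+1]|_*\le(e^{-3\eta T}+KT^3)|\xi[k]|_*+KT\big(ae^{-\eta kT}+bT^{\min\{\mu,2\}}\big).
\]
The first factor is at most $e^{-2\eta T}$ for small $T$. Summing the geometric series from $|\xi[k_0]|\le K\kappa$ gives $|\xi[k]|\le K(ae^{-\eta kT}+bT^{\min\{\mu,2\}})$. By (\ref{inter}) and (\ref{normal}), the same bound holds for $s$ and $\xi$ between samples. This proves the bound on $x$, and (\ref{uf}) then gives the bound on the input.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose Assumptions \ref{as1}--\ref{as3} hold and $T$ is small enough. Under the control law (\ref{law}), for every initial state, every disturbance, and all $k\ge0$ and $t\ge0$,
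\begin{align}
|s[k]|&\le K\big(\kappa e^{-\eta kT}+T^{\mu}\|f\|_r\big),\label{sb}\\
|x(t)|&\le K\big(\kappa e^{-\eta t}+T^{\min\{\mu,2\}}\|f\|_r\big),\label{xb}\\
|u[k]+f[k]|&\le K\big(\kappa e^{-\eta kT}+T^{\min\{r\theta,1\}}\|f\|_r\big).\label{ub}
\end{align}
In particular, $E_s=O(T^\mu)$, $E_x=O(T^{\min\{\mu,2\}})$, and the control effort is $O(1)$. If $f=0$, the state and the input decay exponentially at a rate independent of $T$.
\end{theorem}

\begin{proof}
For $k<k_0$, (\ref{sb}) holds because $k_0T\le1$. For $k\ge k_0$, equations (\ref{pred}) and (\ref{law}) give
\[
s[k]=\alpha^{k-k_0}\hat s[k_0]+Se[k].
\]
By Lemma \ref{l:error}, $|\hat s[k_0]|\le|s[k_0]|+|Se[k_0]|\le K\kappa$, and (\ref{sb}) follows. Since $1-\alpha\le\beta T$, the bound on $\dot e$ gives
\[
|s[k+1]-s[k]|\le KT\big(\kappa e^{-\eta kT}+T^{r\theta}\|f\|_r\big).
\]
Apply Lemma \ref{l:state} with $a=K\kappa$, $b=K\|f\|_r$ and $b'=KT^{r\theta}\|f\|_r$. As $\mu\ge r\theta$, this proves (\ref{xb}) and (\ref{ub}).
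\end{proof}

\begin{remark}
Let $S=HC$, so that $\mu=r+1$ by Lemma \ref{l:theta}. Theorems 3.2 and 3.4 of \citet{nguyen2019} give layers $O(T)$ for $r=1$ and $O(T^2)$ for $r=2$, each with an $O(T)$ state bound. Under the same assumptions, Theorem \ref{th:upper} gives layers $O(T^2)$ and $O(T^3)$, and an $O(T^2)$ state bound that also holds between samples. As in that paper, $O(1)$ effort refers to the size of the input signal. The feedback gains are not claimed to stay bounded as $T\to0$.
\end{remark}

\subsection{Optimality of the Orders}

The lower bounds compare two opposite disturbances that the controller cannot distinguish. This device is standard, and it is used by \citet{seeber2025} and \citet{zapf2026}. Let $w$ be the solution of (\ref{sys}) with $u=0$, which is linear in the data $(x(0),f)$. Define
\begin{equation}\label{gamma}
\gamma_k=\sup\big\{|Sw[k]|:\ \kappa\le1,\ Cw[0]=\dots=Cw[k-1]=0\big\}.
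\end{equation}

\begin{lemma}\label{l:mirror}
Every controller satisfies $\sup_{\kappa\le1}|s[k]|\ge\gamma_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Take data as in (\ref{gamma}). By induction, these data, their negatives and the zero data produce the same outputs and inputs at steps $0,\dots,k-1$. If $s^0[k]$ is the value for zero data, the other two values are $s^0[k]\pm Sw[k]$. One of them has norm at least $|Sw[k]|$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $r\ge1$, suppose Assumption \ref{as2} holds, and let $T$ be small enough. There is $c>0$ such that every controller, whatever its control effort, satisfies the following.
\begin{itemize}
\item[i)] If Assumption \ref{as3} holds, then $E_s\ge cT^\mu$ and $E_x\ge cT^{\min\{\mu,2\}}$.
\item[ii)] If Assumption \ref{as3} fails, then $E_s\ge c$ and $E_x\ge c$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $E_s\le|S|E_x$. By Lemma \ref{l:mirror}, it suffices to prove $\gamma_k\ge cT^\mu$ and $E_x\ge cT^2$ in case i), and $\gamma_k\ge c$ in case ii). To bound $\gamma_k$ from below we may use complex data with $\kappa\le K$. Indeed, taking the real or imaginary part and rescaling changes only the constant. Let $v_*$ be the first unit vector of $\mathbb R^m$.

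\emph{Step 1: the layer when $\theta=1$.} Let $\varphi$ be smooth, supported in $(0,1)$, with integral $1$. Take $x(0)=0$ and $f(t)=T^r\varphi(t/T-k+1)v_*$. Then $\kappa\le K$, and $w$ vanishes up to time $(k-1)T$. Moreover $Sw[k]=T^{r+1}(SBv_*+O(T))$, so $\gamma_k\ge cT^{r+1}$.

\emph{Step 2: a sinusoid with a small output.} Let $\theta<1$. Then $\omega\to\infty$ and $\omega T\to0$ as $T\to0$. Let $\hat G(\lambda)$ be the matrix with rows $T^{-r-\rho_i}G_i(\lambda)$, where $i$ runs over the outputs with finite $\rho_i$. Choose a set $\cI$ of $m$ rows that maximizes $|\det\hat G_\cI(\jmath\omega)|$. The maximum is positive for large $\omega$, so $\cI$ is admissible. This set may depend on $T$, but there are only finitely many possibilities, so the constants below are uniform.

By Cramer's rule and maximality, every entry of $\hat G(\jmath\omega)\hat G_\cI(\jmath\omega)^{-1}$ has modulus at most $1$. By (\ref{mu}), some $i\in\cI$ satisfies $r+\rho_i\le\theta(r+n_i(\cI))$. Let $v$ be the corresponding column of $\hat G_\cI(\jmath\omega)^{-1}$. Then
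\[
|\hat G(\jmath\omega)v|\le1,\qquad |v|\ge cT^{r+\rho_i}\omega^{n_i(\cI)}\ge c\,\omega^{-r}.
\]
The vector $v_0=\omega^{-r}v/|v|$ therefore satisfies
\begin{equation}\label{v0}
|v_0|=\omega^{-r},\qquad|\hat G(\jmath\omega)v_0|\le K .
\end{equation}

\emph{Step 3: cancellation of the samples by aliasing.} Put $\omega_l=\omega+2\pi l/T$ for $l=0,\dots,n$. For $l\ge1$ we have $\omega_lT\to2\pi l$, so row $i$ of $T^r\hat G(\jmath\omega_l)$ tends to $(2\pi\jmath l)^{-\rho_i}b_i$. Thus the matrix
\[
Z_T=T^r\big[\hat G(\jmath\omega_1)\ \cdots\ \hat G(\jmath\omega_n)\big]
\]
has a limit as $T\to0$. This limit has full row rank. To see this, suppose that a combination of its rows with coefficients $h_i$ vanishes. Then the vector polynomial $\sum_ih_ib_i\zeta^{\rho_i}$, of degree at most $n$, vanishes at $\zeta=0$ and at the $n$ points $\zeta=(2\pi\jmath l)^{-1}$. It is therefore zero, and (\ref{reduced}) gives $h_i=0$ for all $i$.

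Hence $Z_T$ has a right inverse of norm at most $K$. By (\ref{v0}), there are vectors $v_1,\dots,v_n$ with
\begin{equation}\label{alias}
|v_l|\le KT^r\quad(1\le l\le n),\qquad\sum_{l=0}^nG(\jmath\omega_l)v_l=0 .
\end{equation}
The rows with $\rho_i=\infty$ satisfy this equation trivially. Take
\[
f(t)=\sum_{l=0}^nv_le^{\jmath\omega_lt},\qquad
w(t)=\sum_{l=0}^n(\jmath\omega_lI_n-A)^{-1}Bv_le^{\jmath\omega_lt},
\]
and $x(0)=w(0)$. Since $\omega_l^r|v_l|\le K$ for every $l$, we have $\kappa\le K$. At a sampling instant all the exponentials equal $e^{\jmath\omega kT}$, so (\ref{alias}) gives $Cw[k]=0$ for every $k$. On the other hand, $\lambda S(\lambda I_n-A)^{-1}B$ tends to the invertible matrix $SB$ as $|\lambda|\to\infty$. Therefore
\[
|Sw[k]|\ge c\,\omega^{-r-1}-KT^{r+1}=cT^\mu-KT^{r+1}.
\]
As $\mu<r+1$, this proves $\gamma_k\ge cT^\mu$ for small $T$.

\emph{Step 4: the state between samples.} For any $k$, let $t_*=(k+\frac12)T$, $x(0)=0$ and $f(t)=v_*\sin(t-t_*)$, so that $\kappa=1$. Integrate (\ref{sys}) over the two halves of $[kT,(k+1)T]$ and subtract. The held input cancels, leaving
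\[
x[k+1]-2x(t_*)+x[k]=A\Big(\int_{t_*}^{(k+1)T}x\,dt-\int_{kT}^{t_*}x\,dt\Big)+2\big(1-\cos\tfrac T2\big)Bv_* .
\]
Hence $|x(t)|\ge cT^2$ somewhere in this interval. Since $k$ is arbitrary, $E_x\ge cT^2$. This completes case i).

\emph{Step 5: failure of strong detectability.} There are $\lambda_0$ with $\operatorname{Re}\lambda_0\ge0$ and $(\bar w,\bar v)\ne0$ such that $(\lambda_0I_n-A)\bar w=B\bar v$ and $C\bar w=0$. By (\ref{nozero}), $S\bar w\ne0$. Let $\varphi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Take
\[
x(0)=e^{-\lambda_0kT}\bar w,\qquad f(t)=\varphi(t-kT)e^{\lambda_0(t-kT)}\bar v .
\]
Then $\kappa\le K$, and $w(t)=e^{\lambda_0(t-kT)}\bar w$ on $[0,kT]$. So $Cw=0$ on this interval and $Sw[k]=S\bar w$, which gives $\gamma_k\ge c$.
\end{proof}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} show that $\mu$ does not depend on which output coordinates satisfying (\ref{reduced}) are used. Steps 1 and 4 do not involve $C$. When $\theta=1$, measuring the whole state would therefore improve neither order.
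\end{remark}

\subsection{The Minimax Boundary Layer with Bounded Effort}

Let $E_s^*$ be the infimum of $E_s$ over all controllers, with no limit on the effort. We have shown that it is of order $T^\mu$. We now show that unbounded effort does not improve the leading constant either. The Hahn--Banach step below is Smolyak's argument from the theory of optimal recovery; see \citet{micchelli1977}.

\begin{theorem}\label{th:exact}
Suppose Assumptions \ref{as1}--\ref{as3} hold and $T$ is small enough. There is a linear time-varying controller with $O(1)$ effort and $E_x=O(T^{\min\{\mu,2\}})$ whose layer, in the maximum norm, satisfies
\[
E_s\le(1+KT^{r\theta})E_s^* .
\]
If $\mu\ge1$, and in particular if $S=HC$, this controller satisfies $E_s=E_s^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:mirror} and (\ref{sb}), $\gamma_k\le K(e^{-\eta kT}+T^\mu)$. The data $(x(0),f)$ form a linear space with norm $\kappa$. On the subspace where $Cw[0]=\dots=Cw[k-1]=0$, each component of $Sw[k]$ is a linear functional of norm at most $\gamma_k$. Extend these functionals by the Hahn--Banach theorem. This gives a linear function $\varepsilon[k]$ of the data with $|\varepsilon[k]|\le\gamma_k\kappa$. The difference $Sw[k]-\varepsilon[k]$ vanishes on the subspace, so it is a linear function of $Cw[0],\dots,Cw[k-1]$.

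For $k\ge k_0$, the quantity $Sw[k]-Se[k]$ is also a linear function of these samples, because it is the value of $\hat s[k]$ under zero input. The samples $Cw[j]$ are obtained from $y[j]$ by subtracting the known response to the input. Hence $\varepsilon[k]-Se[k]$ is available at step $k-1$.

Choose $k_1>k_0$ with $e^{-\eta k_1T}\le T^\mu$. Put $\Delta[k]=\varepsilon[k]-Se[k]$ for $k\ge k_1$, and $\Delta[k]=0$ otherwise. By (\ref{ebound}), $|\Delta[k]|\le KT^\mu\kappa$. Define
\[
J=\lceil T^{\mu-1}\rceil,\qquad\bar\Delta[k]=\frac1J\sum_{j=0}^{J-1}\Delta[k-j].
\]
Then $|\bar\Delta[k]|\le KT^\mu\kappa$, and $|\bar\Delta[k+1]-\bar\Delta[k]|\le KT^\mu\kappa/J\le KT\kappa$.

Set $u[k]=0$ for $k<k_0$. For $k\ge k_0$, use (\ref{pred}) to choose $u[k]$ so that $\hat s[k+1]=\alpha^{k+1-k_0}\hat s[k_0]+\bar\Delta[k+1]$. Then
\[
s[k]=\alpha^{k-k_0}\hat s[k_0]+Se[k]+\bar\Delta[k],\qquad k\ge k_0 .
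\]
Lemma \ref{l:state} applies with $a=b=b'=K\kappa$. It gives $O(1)$ effort and the bound on $E_x$. For $k\ge k_1+J$,
\[
s[k]=\alpha^{k-k_0}\hat s[k_0]+\frac1J\sum_{j=0}^{J-1}\varepsilon[k-j]+\frac1J\sum_{j=0}^{J-1}S\big(e[k]-e[k-j]\big).
\]
By (\ref{ebound}), $|\dot e|\le KT^{r\theta}\kappa$ after time $k_1T$. By Lemma \ref{l:mirror}, $\limsup_k\gamma_k\le E_s^*$. Therefore
\[
E_s\le E_s^*+K(J-1)T^{1+r\theta}.
\]
If $\mu\ge1$, then $J=1$ and $E_s=E_s^*$. In general $(J-1)T<T^\mu\le KE_s^*$ by Theorem \ref{th:lower}, which completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:exact} is an existence result. Its controller uses all past samples, and the value of $E_s^*$ is not computed. The law (\ref{law}) is explicit and has fixed order, but it is only shown to be optimal up to a constant factor.
\end{remark}

\section{EXAMPLES}

Both examples are worked out analytically. The first is the lateral aircraft model used by \citet{nguyen2019}, for which
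\[
CB=\begin{bmatrix}25&9.83\\1.42&-4.2\\0&0\end{bmatrix}.
\]
This matrix has rank two, so $\theta=1$. With their sliding surface and any disturbance satisfying Assumption \ref{as1} with $r=2$, the law (\ref{law}) gives an $O(T^3)$ layer and an $O(T^2)$ state bound with $O(1)$ effort. Both orders are the best possible for this class of disturbances.

The second example has a fractional exponent. For $n\ge4$, let
\[
\dot x_1=u_1+f_1,\qquad\dot x_2=x_1+x_3,\qquad\dot x_j=x_{j+1}\ \ (3\le j<n),\qquad\dot x_n=u_2+f_2,
\]
with $y=(x_1,x_2)$. The system is controllable and has no invariant zeros. We have
\[
G(\lambda)=\begin{bmatrix}\lambda^{-1}&0\\ \lambda^{-2}&\lambda^{1-n}\end{bmatrix},\qquad
G(\lambda)^{-1}=\begin{bmatrix}\lambda&0\\-\lambda^{n-2}&\lambda^{n-1}\end{bmatrix}.
\]
The relative degrees are $(1,2)$ and the essential orders are $(n-2,n-1)$. Hence, for every $S$ satisfying Assumption \ref{as2},
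\[
\theta=\frac{r+1}{r+n-2},\qquad\mu=\frac{(r+1)^2}{r+n-2}.
\]
For $n=4$ and $r=1$, the best layer and the best state bound are both of order $T^{4/3}$.

The mechanism in this case can be described informally. The disturbance $f_1$ can give $x_1$ a local mean of order $T^2$ while all samples of $x_1$ are zero. In the equation for $x_2$, this mean hides an oscillation of $x_3$ of the same size. Since $\dot f_2$ is bounded, the frequency of that oscillation can be of order $T^{-2/3}$. The hidden part of $x_4=\dot x_3$ is then of order $T^{4/3}$.

For fixed $r$, the exponent $\mu$ tends to zero as $n$ grows. If $x_3$ is also measured, then $(x_1,x_3)$ has a vector relative degree and $\mu=r+1$ for every $n$.

\section{CONCLUSIONS}

For stabilizable and strongly detectable linear systems with a bounded matched disturbance having $r$ bounded derivatives, the best boundary layer has order $T^\mu$ and the best state bound has order $T^{\min\{\mu,2\}}$, with $\mu$ given by (\ref{mu}). One linear controller of fixed order attains both with $O(1)$ effort. The loss of an order in the bounded-effort designs of \citet{nguyen2019} can therefore be avoided. The loss caused by the absence of a vector relative degree cannot be avoided by any deterministic controller that uses the same samples.

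The analysis assumes an exact model, exact samples and a small sampling period. The effects of model errors and of a prescribed actuator limit on these exponents remain to be studied, as does the value of the minimax constant.

\end{document}
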